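# Approximate controllability of the chaos injection-based gradient method for training sigmoid networks of any depth

Claude

*Autonomous unpublished manuscript*

**Abstract** The chaos injection-based gradient method (CIBGM) adds one and the same chaotic number to every weight of a network at each step. It is known to converge to stationary points under suitable conditions, but its purpose is to escape local minima. This paper shows that the single scalar signal is enough to steer the whole weight vector. We consider networks of any depth with tanh hidden layers of width at least two, the last of which may be logistic, and one linear or sigmoid output unit with a threshold. The inputs are in general position with coordinate sums of both signs, the targets lie in the range of the output unit, and a fixed constant is subtracted from the logistic signal. Given almost any initial weights and any target weights, we prove that an interval of seeds brings batch or online CIBGM within a prescribed distance of the target, for a suitably small learning rate and large amplitude. With one hidden layer, the initial hidden units need only be distinct. The iterates can be made to converge near any chosen local or global minimizer. For a linear output, one seed searches a bounded region for a whole compact family of problems with a common sign count. The results are qualitative and give no bound on the training time.

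**Keywords** Feedforward neural networks · Chaos injection-based gradient method · Batch learning · Online learning · Controllability · Global optimization

## Introduction

The error function of a sigmoid network can have local minima that are not global (Fukumizu and Amari 2000), and the gradient method can be trapped in them. A common remedy is to perturb the weights during training (Sum et al. 2012). Independent Gaussian noise in all the weights, reduced slowly enough, even leads to the global minima under suitable growth conditions (Gelfand and Mitter 1991). Ahmed et al. (2011) used a chaotic sequence instead and reported better results than with standard backpropagation.

Zhang et al. (2015) analyzed this chaos injection-based gradient method (CIBGM) for batch and online learning. They proved that the gradient tends to zero along bounded runs and that, under an extra condition, the weights converge. These conclusions also hold without any injection, so they leave open what the chaos achieves. Lim et al. (2022) derived a stochastic limit for chaotically perturbed gradient descent, with a vector-valued perturbation. In CIBGM, by contrast, *every weight receives the same number*. The signal acts along one fixed line, whatever the size of the network, and for a general objective this is useless (see Example 1). Perturbations shared by all hidden units appear in a local analysis of Safran et al. (2021), and Sato et al. (2022) found that the noise of online learning can even make hidden units merge. It is therefore unclear whether the global minimum is accessible to CIBGM at all.

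This is a question of controllability. For neural networks, controllability has been proved for the activations of recurrent tanh networks (Sontag and Sussmann 1997), and for the forward dynamics of continuous-depth networks with the weights as controls (Agrachev and Sarychev 2022). Marcotte et al. (2023) studied the Lie algebra generated by training flows when the data are free to vary. Here the data are fixed, the state is the weight vector, and there is one control. We know of no earlier global controllability result in this setting.

In this paper we prove that, for the sigmoid networks, data and initial weights described in Assumptions (A1)–(A3) below, CIBGM with a recentered signal can approach *every* weight vector. In particular, no local minimum is a trap for all seeds once the learning rate and the amplitude are suitably chosen. The proof has two main steps. First, a large common shift saturates the hidden units, and in that state the gradient dynamics itself supplies two further control directions. These give control over the sign of the residuals. Second, the gradients of the summed network response, taken along the line of injection, span the whole weight space outside a set of codimension two.

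Several of the tools are borrowed. Enlarging a control system by limits of large inputs goes back to Jurdjevic and Kupka (1985); see also Agrachev and Sarychev (2005). Complex poles were used to identify networks by Fefferman (1994), and Hayes et al. (1993) encoded prescribed signals in chaotic orbits. Deep networks are handled with a transcendence theorem of Ax (1971).

The next section describes the network and the algorithm. "Reachability and convergence results" states the assumptions and theorems, which are proved in "Proofs". "Examples" shows what can fail without the assumptions, and "Conclusion" lists what remains open.

## Network structure and chaos injection-based gradient method

### Network structure

Consider a network with $p$ inputs, $L\ge1$ hidden layers of widths $q_1,\dots,q_L$, and one output. Let $\{\boldsymbol\xi^j,O^j\}_{j=1}^J\subset\mathbb R^p\times\mathbb R$ be the training set. For the sample $j$, unit $i$ of layer $l$ has net input $z^l_{ij}$ and, if $l\le L$, output $x^l_{ij}=f_l(z^l_{ij})$, where

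$$z^1_{ij}=\mathbf w_i\cdot\boldsymbol\xi^j,\qquad z^l_{ij}=\theta^l_i+\sum_k W^l_{ik}x^{l-1}_{kj}\quad(2\le l\le L+1).\tag{1}$$

First-layer thresholds can be included through a constant input component. For the output unit we write $q=q_L$, $b=\theta^{L+1}_1$, $a_k=W^{L+1}_{1k}$ and $P_j=z^{L+1}_{1j}$. The weights and thresholds form a vector $\mathbf w=(b,\mathbf a,\mathbf u)\in\mathbb R^d$, where $\mathbf u$ collects those of the hidden layers. With the output activation $g$, the error function is

$$E(\mathbf w)=\sum_{j=1}^J e_j(P_j(\mathbf w)),\qquad e_j(t)=\tfrac12\,(O^j-g(t))^2.\tag{2}$$

### Chaos injection-based batch gradient method

Let $\mathbf I=(1,\dots,1)^T\in\mathbb R^d$. From a seed $v(0)\in(0,1)$, the logistic map generates

$$v(n+1)=Q(v(n)),\qquad Q(v)=\alpha v(1-v).$$

Throughout, $3.68\le\alpha\le4$ is fixed and $v_*=\frac12+\frac12\sqrt{\frac14-\alpha^{-2}}$. Given learning rates $\eta_n>0$ and an amplitude $A>0$, the batch method is

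$$\mathbf w^{n+1}=\mathbf w^n-\eta_n\big(\nabla E(\mathbf w^n)+\eta_nA\,(v(n)-v_*)\,\mathbf I\big).\tag{3}$$

### Chaos injection-based online gradient method

The online method presents the samples in a fixed order. In cycle $n$ it starts from $\mathbf w^{n,0}=\mathbf w^n$, computes

$$\mathbf w^{n,j}=\mathbf w^{n,j-1}-\eta_n\big(\nabla(e_j\circ P_j)(\mathbf w^{n,j-1})+\eta_nA\,(v(n)-v_*)\,\mathbf I\big),\quad j=1,\dots,J,\tag{4}$$

and sets $\mathbf w^{n+1}=\mathbf w^{n,J}$.

**Remark 1** These are the recursions of Zhang et al. (2015), except for the offset $v_*$, which lets the signal push in both directions. Their experiment uses $\alpha=3.8$, for which $v_*\approx0.713$. Their network has $L=1$ and no output threshold. Our proofs need that threshold.

## Reachability and convergence results

Let $c_j$ be the sum of the components of $\boldsymbol\xi^j$. We use a countable family $\mathcal H$ of hyperplanes of $\mathbb R^d$, of two kinds:

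- the *walls* $(\mathbf w_k-\mathbf w_{k'})\cdot\boldsymbol\xi^j=0$ with $k\ne k'$;
- the *rational hyperplanes*, on which a nontrivial integer combination of the entries of $W^2,\dots,W^{L+1}$ vanishes.

Our assumptions are as follows.

(A1) Every $q_l\ge2$. The functions $f_1,\dots,f_{L-1}$ are tanh, and $f_L$ is tanh or the logistic function $1/(1+e^{-t})$. The function $g$ is the identity, tanh or logistic, and every $O^j\in g(\mathbb R)$.

(A2) The inputs span $\mathbb R^p$ and no two are parallel. The numbers $|c_j|$ are nonzero and distinct, and the $c_j$ take both signs.

(A3) If $L=1$, the pairs $(a_k,\mathbf w_k)$ of $\mathbf w^0$ are distinct. If $L\ge2$, then $\mathbf w^0$ lies on no member of $\mathcal H$.

**Remark 2** There is no relation between the widths and $J$, and the network need not be able to fit the data. Assumption (A3) holds for almost every $\mathbf w^0$, and for $L=1$ it is necessary (Example 2). When $J\ge p\ge2$, all of (A2) except the sign condition holds for almost all inputs. The sign condition is a real restriction: it excludes inputs whose components are all positive.

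Each theorem below holds for both (3) and (4). The search phase uses a constant learning rate $\eta$ such that

$$\eta A\ge M,\qquad \eta^2A\le 1/M\tag{5}$$

for a large number $M$. For instance, $A=\eta^{-3/2}$ satisfies (5) for all small $\eta$.

**Theorem 1** *Assume* (A1)–(A3). *For every $\mathbf w^*\in\mathbb R^d$ and $\varepsilon>0$ there are $T,M>0$ with the following property. If $\eta$ and $A$ satisfy* (5) *and $\eta_n=\eta$ for $n<N=\lfloor T/\eta\rfloor$, then there is a nonempty open interval of seeds for which*

$$\|\mathbf w^N-\mathbf w^*\|<\varepsilon .$$

The seeds in Theorem 1 depend on the problem. For a linear output they can be chosen in advance for a whole family of problems.

**Theorem 2** *Assume* (A1) *with $g(t)=t$, and fix $J$. Let $\mathcal K$ be a compact set of pairs (training set, $\mathbf w^0$) that satisfy* (A2) *and* (A3) *and have the same number of positive $c_j$. For every closed ball $B\subset\mathbb R^d$ and $\varepsilon>0$ there are $T,M>0$ with the following property. If $\eta_n=\eta$ and* (5) *holds, then there is a nonempty open interval of seeds such that, for each of these seeds and every pair in $\mathcal K$,*

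$$\max_{\mathbf w\in B}\ \min_{n\le T/\eta}\|\mathbf w^n-\mathbf w\|<\varepsilon,\qquad \min_{n\le T/\eta}E(\mathbf w^n)<\min_BE+\varepsilon .$$

The next result gives strong convergence. Its learning rates satisfy $\sum\eta_n=\infty$ and $\sum\eta_n^2<\infty$, and boundedness of the weights is not assumed.

**Theorem 3** *Assume* (A1)–(A3). *Let $\mathbf w^*$ be a local minimizer of $E$ and let $\varepsilon>0$. There are $T,M>0$ with the following property. Let $\eta$ and $A$ satisfy* (5), *let $\eta_n=\eta$ for $n<N=\lfloor T/\eta\rfloor$, and let $\eta_n=1/(n+n_0)$ for $n\ge N$, where $n_0$ is sufficiently large, depending on $A$. Then, for a nonempty open interval of seeds, $\mathbf w^n$ converges to a local minimizer $\mathbf w^\infty$ with*

$$\|\mathbf w^\infty-\mathbf w^*\|<\varepsilon,\qquad E(\mathbf w^\infty)=E(\mathbf w^*).$$

*In particular, if $\mathbf w^*$ is a global minimizer, so is $\mathbf w^\infty$.*

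Finally, almost every seed succeeds if the run is repeated from the same initial weights, which may be a poor local minimizer.

**Theorem 4** *Let $\alpha=4$, and let the sequence $m_1,m_2,\dots$ of positive integers take every value infinitely often. Let run $k$ start from $\mathbf w^0$ and perform $m_k^3$ iterations (cycles) with $\eta=m_k^{-2}$ and $A=m_k^3$. Let the logistic orbit continue from one run to the next. Then almost every seed has the following property. For every network, training set and $\mathbf w^0$ satisfying* (A1)–(A3), *the iterates are dense in $\mathbb R^d$. Hence the smallest error found tends to $\inf E$.*

**Remark 3** We have no useful estimate of $T$, $M$ or the length of the seed intervals, which should be expected to be extremely short. The theorems do not say that a typical single run finds a global minimizer.

## Proofs

We begin with three known lemmas. We then prove the auxiliary results, followed by the theorems in order.

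**Lemma 1** (Ax 1971) *Let $y_1,\dots,y_n$, $n\ge1$, be analytic functions of one variable that are linearly independent over $\mathbb Q$ modulo constants. Then $\mathbb C(y_1,\dots,y_n,e^{y_1},\dots,e^{y_n})$ has transcendence degree at least $n+1$ over $\mathbb C$.*

**Lemma 2** (Łojasiewicz 1963) *If $E$ is real analytic near $\mathbf w^*$, there are $C>0$ and $\vartheta\in[\frac12,1)$ such that $|E(\mathbf w)-E(\mathbf w^*)|^\vartheta\le C\|\nabla E(\mathbf w)\|$ near $\mathbf w^*$.*

Let $\mathcal R\subset\mathbb R^d$ be closed and nonempty. A vector $\nu\ne0$ is a *normal* to $\mathcal R$ at $\mathbf w\in\mathcal R$ if $\mathbf w$ is a nearest point of $\mathcal R$ to $\mathbf w+t\nu$ for some $t>0$.

**Lemma 3** (See Bony 1969) *(a) If a differentiable curve starts at $\mathbf w$ with velocity $\mathbf h$ and stays in $\mathcal R$, then $\nu\cdot\mathbf h\le0$ for every normal $\nu$ at $\mathbf w$. (b) If a vector $\mathbf h$ is orthogonal to all normals at all points of $\mathcal R$, then $\mathcal R+\mathbb R\mathbf h=\mathcal R$.*

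*Proof* For (a), the distance from the curve to $\mathbf w+t\nu$ is smallest at the initial time. For (b), let $\rho(t)=\operatorname{dist}^2(\mathbf w+t\mathbf h,\mathcal R)$. Comparison with a nearest point gives $\rho(t+s)\le\rho(t)+s^2\|\mathbf h\|^2$ for all $s,t$, so $\rho$ is constant. □

### The gradients along the line of injection

Put

$$\mathbf X(\mathbf w)=\sum_{j=1}^J\nabla P_j(\mathbf w).$$

Our aim is to show that a closed set containing $\mathbf w^0$ is all of $\mathbb R^d$ if its normals satisfy

$$\nu\cdot\mathbf X(\mathbf w+\sigma\mathbf I)=0\quad\text{for all }\sigma\in\mathbb R.\tag{6}$$

Assumptions (A1) and (A2) are in force from now on.

**Lemma 4** *The functions $1$, $f_1(t+c_j\sigma)$ and $f_1'(t+c_j\sigma)$ of $\sigma$, indexed by $(j,t)\in\{1,\dots,J\}\times\mathbb R$, are linearly independent over the field $\mathbb C(\sigma)$ of rational functions.*

*Proof* The poles of $f_1$ are simple and lie at the odd multiples of $\mathrm i\omega$, where $\omega=\pi/2$ or $\pi$. Suppose that a nontrivial relation holds. It extends to complex $\sigma$. Among the pairs $(j,t)$ that occur in it, choose one with the largest $|c_j|$, and let $\sigma_m=(\mathrm i\omega m-t)/c_j$ for odd primes $m$.

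A term with the same $j$ and another $t$ has no pole at $\sigma_m$. A term with $j'\ne j$ can have one only if $mc_{j'}/c_j$ is an integer. Since $0<|c_{j'}/c_j|<1$, this happens for at most one prime. The nonzero rational coefficients have finitely many zeros and poles. Hence, for a large prime $m$, only the terms indexed by $(j,t)$ are singular at $\sigma_m$. Their poles have different orders and cannot cancel, a contradiction. □

Fix $\mathbf w$ and a vector $\nu$, whose components we denote by $\delta\mathbf w_k$, $\delta W^l_{ik}$ and $\delta\theta^l_i$. In this subsection $z^l_{ij}$, $x^l_{ij}$ and $\delta z^l_{ij}=\nu\cdot\nabla z^l_{ij}$ are evaluated at $\mathbf w+\sigma\mathbf I$ and regarded as analytic functions of $\sigma$. Thus $z^1_{kj}=\mathbf w_k\cdot\boldsymbol\xi^j+c_j\sigma$ and $\delta z^1_{kj}=\delta\mathbf w_k\cdot\boldsymbol\xi^j$, and for $l\ge2$

$$\delta z^l_{ij}=\delta\theta^l_i+\sum_k\Big(\delta W^l_{ik}\,x^{l-1}_{kj}+(W^l_{ik}+\sigma)\,\delta z^{l-1}_{kj}\,f_{l-1}'(z^{l-1}_{kj})\Big).\tag{7}$$

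For each sample $j$, divide the first-layer units into *classes* according to the value of $\mathbf w_k\cdot\boldsymbol\xi^j$. Suppose that $\sum_j\delta z^2_{ij}\equiv0$ for some $i$. Then (7) and Lemma 4 give $\delta\theta^2_i=0$ and, for every $j$ and each of its classes $\mathcal C$,

$$\sum_{k\in\mathcal C}\delta W^2_{ik}=0,\qquad\sum_{k\in\mathcal C}\delta\mathbf w_k\cdot\boldsymbol\xi^j=0,\qquad\sum_{k\in\mathcal C}W^2_{ik}\,\delta\mathbf w_k\cdot\boldsymbol\xi^j=0.\tag{8}$$

**Lemma 5** *If $\mathbf w$ lies on at most one member of $\mathcal H$, then* (6) *implies $\nu=0$.*

*Proof* No two inputs are parallel, so different choices of $\{k,k'\}$ and $j$ give different walls. Hence all classes are singletons, except possibly one class $\{k,k'\}$ of one sample.

Let $K_0=\mathbb C(\sigma)$, and let $K_l$ be the field generated over $K_{l-1}$ by all the $x^l_{ij}$. By (1) and (7), $z^l_{ij}$ and $\delta z^l_{ij}$ belong to $K_{l-1}$. We claim that for $2\le l\le L$,

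$$\text{the functions } 1,\ x^l_{ij},\ f_l'(z^l_{ij})\ \ (i\le q_l,\ j\le J)\ \text{ are linearly independent over }K_{l-1}.\tag{9}$$

For $l=1$, Lemma 4 gives the same statement with one representative from each class. We argue by induction from this case.

First we show that the $z^l_{ij}$ are linearly independent over $\mathbb Q$ modulo $K_{l-2}$. Suppose that $\sum_{i,j}n_{ij}z^l_{ij}\in K_{l-2}$ with integers $n_{ij}$, and that $(n_{ij})_i\ne0$ for some $j$. In this sum $x^{l-1}_{kj}$ has the coefficient $\sum_in_{ij}(W^l_{ik}+\sigma)$. We apply the induction hypothesis and take constant terms.

- If $l=2$ and this sample has a class $\{k,k'\}$, we get $\sum_in_{ij}(W^2_{ik}+W^2_{ik'})=0$. Then $\mathbf w$ lies on a wall and on a rational hyperplane.
- Otherwise we get $\sum_in_{ij}W^l_{ik}=0$ for every $k$. Since $q_{l-1}\ge2$, the point $\mathbf w$ lies on two rational hyperplanes.

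Both cases are excluded.

Now choose, among the net inputs of the layers below $l$, a basis $y_1,\dots,y_n$ of their $\mathbb Q$-span modulo constants. For every unit, $x$ is a nonconstant rational function of $e^z$. Hence each element of $K_{l-1}$ is algebraic over $\mathbb C(\sigma,e^{y_1},\dots,e^{y_n})$, and $K_{l-1}$ has transcendence degree at most $n+1$.

The functions $y_1,\dots,y_n$ lie in $K_{l-2}$. Together with the $z^l_{ij}$, they therefore form $n+q_lJ$ functions that are independent over $\mathbb Q$ modulo constants. These functions and their exponentials are algebraic over $K_l$. By Lemma 1, $K_l$ has transcendence degree at least $n+q_lJ+1$. Consequently its $q_lJ$ generators $x^l_{ij}$ are algebraically independent over $K_{l-1}$. Since $f_l'$ is a polynomial of degree two in $f_l$, (9) follows.

Condition (6) says that $\sum_j\delta z^{L+1}_{1j}\equiv0$. Suppose that $l\ge3$ and $\sum_j\delta z^l_{ij}\equiv0$ for every $i$. By (7), and by (9) for layer $l-1$, all the $\delta\theta^l_i$, $\delta W^l_{ik}$ and $\delta z^{l-1}_{kj}$ vanish. Descending through the layers, we obtain $\sum_j\delta z^2_{ij}\equiv0$ for every $i$. So $\delta\theta^2=0$ and (8) holds.

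Since $J\ge2$, some sample has only singleton classes, which gives $\delta W^2=0$. A singleton class $\{k\}$ of the sample $j$ gives $\delta\mathbf w_k\cdot\boldsymbol\xi^j=0$. If there is a class $\{k,k'\}$, then $\mathbf w$ is on no rational hyperplane, so $W^2_{ik}\ne W^2_{ik'}$. The last two equations of (8) then give $\delta\mathbf w_k\cdot\boldsymbol\xi^j=\delta\mathbf w_{k'}\cdot\boldsymbol\xi^j=0$. The inputs span $\mathbb R^p$, so $\nu=0$. □

**Lemma 6** *Let $\mathcal R$ be a closed set that contains a point satisfying* (A3). *If* (6) *holds for every $\mathbf w\in\mathcal R$ and every normal $\nu$ at $\mathbf w$, then $\mathcal R=\mathbb R^d$.*

*Proof* Let $\Omega$ be the open set of those $\mathbf w$ for which the vectors $\mathbf X(\mathbf w+\sigma\mathbf I)$, $\sigma\in\mathbb R$, span $\mathbb R^d$. By Lemma 5, $\Omega$ contains the complement of a countable union of subspaces of codimension two. That complement is dense. It is also connected, since any two of its points are joined within it by two segments through almost any third point. Hence $\Omega$ is dense and connected.

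The set $\mathcal R$ has no normal at any point of $\Omega$. If $\mathbf w'$ is close to a point of $\mathcal R\cap\Omega$, its nearest points in $\mathcal R$ lie in $\Omega$, and this forces $\mathbf w'\in\mathcal R$. Thus $\mathcal R\cap\Omega$ is both open and closed in $\Omega$. It remains to show that it is nonempty. For $L\ge2$ this follows from (A3) and Lemma 5.

Let $L=1$. Then (6) implies (8) at every $\mathbf w$, with $W^2_{1k}=a_k$. Consider the finitely many hyperplanes that are walls or have the form $a_k=a_{k'}$. Among the points of $\mathcal R$ with distinct hidden units, choose a point $\mathbf w$ that lies on as few of them as possible. All nearby points of $\mathcal R$ lie on the same ones. So a vector perpendicular to any of these hyperplanes through $\mathbf w$ is a normal to $\mathcal R$ at $\mathbf w$.

If $a_k=a_{k'}$, take the normal with $\delta a_k=-\delta a_{k'}=1$. Since $\mathbf w_k\ne\mathbf w_{k'}$, some sample puts $k$ and $k'$ in different classes, contradicting the first equation of (8). So the $a_k$ are distinct. If $\mathbf w$ is on a wall, take the normal with $\delta\mathbf w_k=-\delta\mathbf w_{k'}=\boldsymbol\xi^j$. The third equation of (8) gives $(a_k-a_{k'})\|\boldsymbol\xi^j\|^2=0$, again a contradiction. Hence all classes are singletons, and (8) shows that $\mathbf w\in\Omega$. □

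### Programs, logistic orbits and saturation

A *program* is a finite sequence of operations of two types: a shift $\mathbf w\mapsto\mathbf w+s\mathbf I$ with $s\in\mathbb R$, and the flow of $\dot{\mathbf w}=-\nabla E(\mathbf w)$ for a time $\tau\ge0$. This flow exists for all positive times, because $E\ge0$ implies $\|\mathbf w(t)-\mathbf w(0)\|^2\le tE(\mathbf w(0))$. The points obtained after the successive operations are the *stages* of the program.

**Lemma 7** *Fix a program, a compact set $\mathcal K$ of pairs (training set, $\mathbf w^0$), and $\varepsilon>0$. There are $T,M>0$ such that, if $\eta_n=\eta$ and* (5) *holds, a nonempty open interval of seeds has the following property. For every pair in $\mathcal K$, each stage is within $\varepsilon$ of some $\mathbf w^n$ with $n\le N=\lfloor T/\eta\rfloor$, and the last stage is within $\varepsilon$ of $\mathbf w^N$.*

*Proof* Spread each shift evenly over a short time interval. This gives a piecewise linear function $S$ on an interval $[0,T]$, with $S(0)=0$, such that the solution of

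$$\dot{\mathbf w}=-\nabla E(\mathbf w)+\dot S(t)\,\mathbf I\tag{10}$$

passes within $\varepsilon/2$ of the stages at fixed times, the last being $T$. This holds uniformly on $\mathcal K$, by Gronwall's inequality. Extend $S$ as a constant beyond $T$, and let $\Lambda$ be its Lipschitz constant.

We next find an orbit whose sums follow $S$. Let $V=[1/\alpha,1-1/\alpha]$ and $\rho=\frac12+\sqrt{\frac14-\alpha^{-2}}$. Then $Q(\rho)=1/\alpha$ and $2v_*=\frac12+\rho$. For $\alpha\ge3.68$ we have $\alpha^3(4-\alpha)<16$. This means $Q(\alpha/4)<1/\alpha$, so $\rho<\alpha/4$.

Every point of $V$ has a preimage $y\in[1-1/\alpha,\rho]$ under $Q$. In turn, $y$ has two preimages $y_\pm=\frac12\pm\sqrt{\frac14-y/\alpha}$, both in $V$. Put $\Delta=\min\{\sqrt{\frac14-\rho/\alpha},\ \frac\alpha4-\rho\}\in(0,1)$. Then

$$y_-+y\le2v_*-\Delta,\qquad y_++y\ge2v_*+\Delta.\tag{11}$$

The first inequality is immediate. For the second, $y_++y$ is concave in $y$, so it suffices to check the endpoints. The case $y=\rho$ is immediate, and at the other endpoint the value is $2-2/\alpha\ge\frac12+\frac\alpha4$.

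Let $\mu=A\eta^2$ for (3) and $\mu=JA\eta^2$ for (4). The total injection before step $n$ is $U_n\mathbf I$, where $U_n=-\mu\sum_{k<n}(v(k)-v_*)$. Take $M\ge2\Lambda/\Delta$, so that $\mu\Delta\ge2\Lambda\eta$. Fix an even $N'\ge N$ and any $v(N')\in V$, and construct the orbit backward, two steps at a time. The quantity

$$r_n=(U_{N'}-U_n)-(S(N'\eta)-S(n\eta))$$

depends only on $v(n),\dots,v(N'-1)$, and $r_{N'}=0$. By (11), one choice of $v(n-2)$ makes $r_{n-2}-r_n$ nonnegative and the other makes it nonpositive. In both cases its absolute value is at most $3\mu$. We can therefore keep $|r_n|\le3\mu$ for all even $n$. Since $U_n-S(n\eta)=r_0-r_n$, we get

$$|U_n-S(n\eta)|<9\mu\le9J/M\qquad(n\le N').\tag{12}$$

By continuity, (12) holds on an open interval of seeds, which does not depend on the pair in $\mathcal K$.

Finally put $\hat{\mathbf w}^n=\mathbf w^n-U_n\mathbf I$. Within a cycle of (4), the weights move by $O(\eta+A\eta^2)=O(1/M)$ on bounded sets. So for both methods, by (12),

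$$\hat{\mathbf w}^{n+1}=\hat{\mathbf w}^n-\eta\nabla E(\hat{\mathbf w}^n+S(n\eta)\mathbf I)+O(\eta/M)$$

as long as $\mathbf w^n$ is within distance 1 of the solution of (10). This is a perturbed Euler scheme for $\mathbf w(t)-S(t)\mathbf I$, with step $\eta\le M^{-2}$. The discrete Gronwall inequality gives $\|\mathbf w^n-\mathbf w(n\eta)\|=O(1/M)$ for $n\le N$, uniformly on $\mathcal K$. A large $M$ completes the proof. □

Let $\lambda=f_L(-\infty)\in\{0,-1\}$. Define $\varphi_j^\pm=1$ if $(\pm1)^Lc_j>0$, and $\varphi_j^\pm=\lambda$ otherwise. By (A2), both values occur for each choice of the sign. By (A1),

$$0<|1+q\lambda|<1+q.\tag{13}$$

**Lemma 8** *Add $s$ to every component of $\mathbf u$. There is $\kappa>0$ such that, as $s\to\pm\infty$,*

$$|x^L_{ij}-\varphi_j^\pm|+\|\nabla_{\mathbf u}x^L_{ij}\|=O(e^{-\kappa|s|}).$$

*The estimate is uniform for bounded $\mathbf u$ and on compact families of training sets satisfying* (A2).

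*Proof* We have $z^1_{ij}=c_js+O(1)$. Suppose that the net inputs of layer $l-1$ for the sample $j$ grow linearly in $|s|$ with a common sign $\chi$. Then $z^l_{ij}=(1+q_{l-1}\chi)s+O(1)$. Since $q_{l-1}\ge2$, this grows linearly with the sign $\pm\chi$. So $z^L_{ij}$ grows linearly with the sign of $(\pm1)^Lc_j$, which gives the estimate for $x^L_{ij}$. Each component of the gradient is $f_L'(z^L_{ij})$ times a factor of polynomial growth. □

### Proof of Theorem 1

Here we treat a sigmoid $g$. The linear case is obtained in the proof of Theorem 2.

Let $\mathcal R$ be the closure of the set of points reached from $\mathbf w^0$ by programs. By Lemma 7 it suffices to show that $\mathcal R=\mathbb R^d$. The set $\mathcal R$ is invariant under shifts and under the forward gradient flow. Let $\nu$ be any normal at any point $\mathbf w\in\mathcal R$. If $\mathcal R+\mathbf y=\mathcal R$, then $\nu$ is also a normal at $\mathbf w+\mathbf y$, and Lemma 3(a) gives

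$$\nu\cdot\nabla E(\mathbf w+\mathbf y)\ge0.\tag{14}$$

Since $O^j\in g(\mathbb R)$, the derivative $e_j'(t)$ has the sign of $t$ for large $|t|$. Its size is then between two positive multiples of $e^{-\kappa_0|t|}$, where $\kappa_0=1$ or $2$. Let $\mathbf h_\varphi$ be the vector with $b=1$, all $a_k=\varphi$ and $\mathbf u=0$.

*Step 1.* Take $\mathbf y=s\mathbf I$ with $s\to\pm\infty$. By Lemma 8,

$$P_j=(1+q\varphi_j^\pm)s+O(1),\qquad\nabla P_j\to\mathbf h_{\varphi_j^\pm}.$$

By (13), the samples with $\varphi_j^\pm=\lambda$ dominate the sum $\nabla E=\sum_je_j'(P_j)\nabla P_j$. Their coefficients all have the sign of $(1+q\lambda)s$. Hence the direction of $\nabla E$ tends to that of $\mathbf h_\lambda$ in one limit and to that of $-\mathbf h_\lambda$ in the other. By (14), $\nu\cdot\mathbf h_\lambda=0$. By Lemma 3(b), $\mathcal R$ is invariant under translations along $\mathbf h_\lambda$.

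*Step 2.* Fix $C\in\mathbb R$. Take $\mathbf y=s\mathbf I+s'\mathbf h_\lambda$, where $(1+q)s+(1+q\lambda)s'=C$ and $s\to+\infty$. Since $s'=O(s)$, we still have $\nabla P_j\to\mathbf h_{\varphi_j^+}$. If $\varphi_j^+=1$, then $P_j\to b+\sum_ka_k+C$. If $\varphi_j^+=\lambda$, then

$$P_j=(1+q\lambda)s+(1+q\lambda^2)s'+O(1)=-\frac{q(1-\lambda)^2}{1+q\lambda}\,s+O(1),$$

so $e_j'(P_j)\to0$. Thus $\nabla E$ tends to a multiple of $\mathbf h_1$, and the factor has the sign of $C$ when $|C|$ is large. As before, $\nu\cdot\mathbf h_1=0$, and $\mathcal R$ is invariant under translations along $\mathbf h_1$. So in (14) we may add any number $\beta$ to $b$ and any common number $\gamma$ to the $a_k$, besides shifting along $\mathbf I$.

*Step 3.* Let $F_j=\sum_kx^L_{kj}$, evaluated at $\mathbf w+\sigma\mathbf I$. For large $\sigma$ all shifted weights are positive, and $c_j>c_{j'}$ implies $z^1_{kj}>z^1_{kj'}$ for all $k$. Hence $F_j>F_{j'}$, and the $F_j$ are distinct. Fix such a $\sigma$.

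Adding $\beta$ and $\gamma$ changes $P_j$ by $\beta+\gamma F_j$. It turns $\nu\cdot\nabla P_j$ into $G_j+\gamma H_j$, where $G_j=\nu\cdot\nabla P_j(\mathbf w+\sigma\mathbf I)$ and $H_j=\nu\cdot\nabla F_j$. Fix $j$ and $C$, choose $\beta$ so that $P_j=C$, and let $\gamma\to+\infty$. Every other $|P_{j'}|$ grows linearly in $\gamma$, so its contribution to (14) tends to zero. Therefore

$$e_j'(C)\,(G_j+\gamma H_j)\ge-o(1).$$

Since $e_j'(C)$ can have either sign, $G_j+\gamma H_j\to0$, and so $G_j=0$. Summing over $j$ gives (6) for large $\sigma$, and then for all $\sigma$ by analyticity. Lemma 6 yields $\mathcal R=\mathbb R^d$. □

### Proof of Theorem 2

Let $\mathcal D$ be the compact family of training sets occurring in $\mathcal K$. Consider maps of $\mathbb R^d$ that are continuous jointly in the point and in the training set. Such a map is *attainable* if, for every bounded set and every accuracy, one program approximates it on that set for all training sets in $\mathcal D$. Compositions and locally uniform limits of attainable maps are attainable.

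Let $\bar a$ be the mean of the $a_k$. Write $\mathbf y=(b,\bar a)^T$ and $\mathbf 1=(1,1)^T$. Let $\Pi$ be the orthogonal projection that sets $b$ to zero and subtracts $\bar a$ from each $a_k$. Then $\mathbf w$ is determined by $\mathbf y$ and $\Pi\mathbf w$.

*Step 1: the saturated flow.* If $x^L_{ij}$ is replaced by the constant $\varphi_j^\pm$, the gradient flow leaves $\Pi\mathbf w$ fixed, and

$$\dot{\mathbf y}=-\Gamma_\pm(\mathbf y-\mathbf y_\pm),\qquad \Gamma_\pm=\sum_j\begin{pmatrix}1\\ \varphi_j^\pm\end{pmatrix}\begin{pmatrix}1& q\varphi_j^\pm\end{pmatrix}.$$

Both values of $\varphi_j^\pm$ occur, so $\Gamma_\pm$ is a positive definite matrix times $\operatorname{diag}(1,q)$. It therefore has positive eigenvalues. The equilibria $\mathbf y_\pm$ depend continuously on the training set. The matrices $\Gamma_\pm$ are the same throughout $\mathcal D$, because the number of positive $c_j$ is fixed.

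Consider the program that shifts by $s$, flows for a time $\tau$ and shifts by $-s$. Let $s\to\pm\infty$, with $\tau$ and $\Pi\mathbf w$ bounded and $\mathbf y=O(|s|)$. As long as the hidden weights have moved by less than 1, Lemma 8 applies. The output weights obey a linear equation with bounded coefficients, so they remain $O(|s|)$. All neglected terms, including the velocity of the hidden weights, are therefore $O(s^2e^{-\kappa|s|})$. Hence the program changes $\Pi\mathbf w$ by $o(1)$ and acts on $\mathbf y$ by

$$\mathbf y\mapsto\mathbf y_\pm+e^{-\tau\Gamma_\pm}(\mathbf y-\mathbf y_\pm)-s(\mathbf 1-e^{-\tau\Gamma_\pm}\mathbf 1)+o(1).\tag{15}$$

*Step 2: resetting $\mathbf y$.* Take $\tau=t/|s|$ in (15), with $t\ge0$ fixed. We find that translations of $\mathbf y$ by all vectors of the convex cone generated by $-\Gamma_+\mathbf 1$ and $\Gamma_-\mathbf 1$ are attainable. Moreover,

$$\det(\mathbf 1,\Gamma_\pm\mathbf 1)=(\lambda-1)(1+q\lambda)\,\#\{j:\varphi_j^\pm=\lambda\}.$$

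These two determinants are nonzero and have the same sign. So the two generators lie strictly on opposite sides of the line $\mathbb R\mathbf 1$. If they are linearly independent, the interior of their cone contains $\mathbf 1$ or $-\mathbf 1$.

If they are dependent, they are opposite, and all translations along $\Gamma_+\mathbf 1$ are attainable. In that case fix $C\in\mathbb R$. Translate by $Cs\Gamma_+\mathbf 1$, apply (15) with $\tau=1/s$, and translate back. As $s\to+\infty$, the result is the translation by $-\Gamma_+\mathbf 1-C\Gamma_+^2\mathbf 1$. The vectors $\Gamma_+\mathbf 1$ and $\Gamma_+^2\mathbf 1$ are independent, so all translations of $\mathbf y$ are attainable.

In either case we can fix a sign such that $\pm\mathbf 1$ is interior to a cone of attainable translations. Let $\mathbf y^*\in\mathbb R^2$. For large $\tau$, and then for large $\pm s$, the vector $\mathbf y^*+s(\mathbf 1-e^{-\tau\Gamma_\pm}\mathbf 1)$ belongs to this cone. Compose (15) with the translation by this vector. Let $s\to\pm\infty$ and then $\tau\to\infty$. We obtain an attainable *reset* $R_{\mathbf y^*}$, which keeps $\Pi\mathbf w$ and sets $\mathbf y=\mathbf y_\pm+\mathbf y^*$.

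*Step 3: reversible motions.* The field $\mathbf X$ does not depend on $b$, and adding $\beta$ to $b$ adds $\beta\mathbf X$ to $\nabla E$. Fix $\sigma,\gamma\in\mathbb R$ and $t\ne0$, and perform the following operations:

1. Shift by $\sigma$ and apply $R_{(\beta,\gamma)}$.
2. Follow the gradient flow for the time $|t/\beta|$.
3. Shift by $-\sigma$ and apply $R_{(0,0)}$.

Let $|\beta|\to\infty$ with $\beta t<0$. Apart from the constant $\beta$ in the coordinate $b$, which the last reset discards, the middle operation tends to the time-$t$ flow of $\mathbf X$. The limit of the composition is thus attainable. It acts on $\mathbf x=\Pi\mathbf w$ by

$$\mathbf x\mapsto\mathbf x+t\,\mathbf Y_{\sigma,\gamma}(\mathbf x)+O(t^2),\qquad\mathbf Y_{\sigma,\gamma}(\mathbf x)=\Pi\,\mathbf X\big(R_{(0,\gamma)}(\mathbf x+\sigma\mathbf I)\big).$$

The fields $\mathbf X$ and $\mathbf Y_{\sigma,\gamma}$ are complete. Indeed, their output-layer components are bounded, and their components in any other layer are bounded by a polynomial in the weights of the higher layers. By the convergence of Euler's method, the flow of $\mathbf Y_{\sigma,\gamma}$ for any positive or negative time, followed by $R_{(0,0)}$, is attainable.

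Call a finite composition of these flows a *word*. A word is specified by its parameters $(\sigma,\gamma,t)$, without reference to the training set. Its inverse is again a word.

*Step 4: density.* Fix a pair in $\mathcal K$. Let $\mathcal R$ be the closure of the set of all $\mathbf w$ such that $\Pi\mathbf w$ is the image of $\Pi\mathbf w^0$ under some word. By Lemma 3(a), a normal at $\mathbf w$ is orthogonal to $\ker\Pi$ and to every $\mathbf Y_{\sigma,\gamma}(\Pi\mathbf w)$. For a suitable $\gamma$ the latter vector equals $\Pi\mathbf X(\mathbf w+\sigma\mathbf I)$. So (6) holds, and $\mathcal R=\mathbb R^d$ by Lemma 6.

Thus a word followed by a reset brings $\mathbf w^0$ arbitrarily close to any $\mathbf w^*$. Taking $\mathcal K$ to be a single pair and applying Lemma 7, we obtain Theorem 1 for the linear output.

*Step 5: one program for all pairs.* Let $\varepsilon'\in(0,\varepsilon/3)$. A word and a reset that bring $\mathbf w^0$ within $\varepsilon'$ of $\mathbf w^*$ do so also for all nearby pairs and targets. Since $\mathcal K\times B$ is compact, finitely many words $\omega_1,\dots,\omega_r$ and resets $R_1,\dots,R_r$ cover all cases. Apply in succession

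$$\omega_1,\ R_1,\ \omega_1^{-1},\ \omega_2,\ R_2,\ \omega_2^{-1},\ \dots,\ \omega_r,\ R_r .$$

After each inverse word, $\Pi\mathbf w$ has returned to $\Pi\mathbf w^0$, whatever the pair. So for every pair this sequence passes within $\varepsilon'$ of every point of $B$.

Each map in the sequence is attainable. Hence one program reproduces all the intermediate points within $\varepsilon'$, uniformly on $\mathcal K$. Lemma 7, with accuracy $\varepsilon'$, gives the first assertion of the theorem. The second follows for small $\varepsilon'$, because $E$ is Lipschitz near $B$, uniformly on $\mathcal D$. □

### Proof of Theorem 3

We combine Theorem 1 with a capture argument of the kind used by Absil et al. (2005) and Li et al. (2023). Put $E^*=E(\mathbf w^*)$. Choose $\rho\in(0,\varepsilon)$ such that $E\ge E^*$ and Lemma 2 holds on the ball of radius $\rho$ about $\mathbf w^*$.

For $n\ge N$ let $g_n=\|\nabla E(\mathbf w^n)\|$ and $\epsilon_n=(1+A)\eta_n$. We can make all the $\epsilon_n$ as small as we wish by increasing $n_0$. The constants below do not depend on $A$, $n_0$ or the seed.

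Suppose that $\|\mathbf w^n-\mathbf w^*\|\le\rho/2$. For both methods,

$$\|\mathbf w^{n+1}-\mathbf w^n+\eta_n\nabla E(\mathbf w^n)\|\le C_1\eta_n\epsilon_n .$$

For large $n_0$, the point $\mathbf w^{n+1}$ is therefore in the ball of radius $\rho$, and Taylor's formula gives

$$E(\mathbf w^{n+1})\le E(\mathbf w^n)-\tfrac12\eta_ng_n^2+C_2\eta_n\epsilon_n^2 .$$

Define $V_n=E(\mathbf w^n)-E^*+(C_2+1)\sum_{k\ge n}\eta_k\epsilon_k^2$. Then $V_{n+1}>0$ and $V_n-V_{n+1}\ge\frac14\eta_n(g_n+\epsilon_n)^2$. The series in $V_n$ is at most $2\epsilon_n^2$. Since $\vartheta\ge\frac12$, Lemma 2 gives $V_n^\vartheta\le C_3(g_n+\epsilon_n)$. By concavity,

$$\|\mathbf w^{n+1}-\mathbf w^n\|\le(1+C_1)\eta_n(g_n+\epsilon_n)\le C_4\big(V_n^{1-\vartheta}-V_{n+1}^{1-\vartheta}\big).\tag{16}$$

Apply Theorem 1 with the target $\mathbf w^*$ and a small accuracy, and then take $n_0$ large, so that $\|\mathbf w^N-\mathbf w^*\|+C_4V_N^{1-\vartheta}<\rho/2$ for all seeds in the interval. By (16) and induction, the iterates stay within $\rho/2$ of $\mathbf w^*$ and have finite length. They converge to some $\mathbf w^\infty$.

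Inequality (16) also gives $\sum\eta_ng_n<\infty$, while $\sum\eta_n=\infty$. So $\nabla E(\mathbf w^\infty)=0$, and Lemma 2 yields $E(\mathbf w^\infty)=E^*$. Since $E\ge E^*$ near $\mathbf w^\infty$, this point is a local minimizer. □

### Proof of Theorem 4

For $\alpha=4$ the map $Q$ is conjugate to the tent map. It is therefore mixing for the arcsine measure $\mathbb P$, which is equivalent to Lebesgue measure.

Fix $m$ and a nonempty open interval $V\subset(0,1)$ with rational endpoints. Let $n_1<n_2<\cdots$ be the positions in the orbit at which the runs with $m_k=m$ begin. Let $Z$ be the set of seeds with $v(n_i)\notin V$ for all $i$. Then

$$0=\mathbb P(Z\cap Q^{-n_i}V)\to\mathbb P(Z)\,\mathbb P(V),$$

so $Z$ is a null set. We discard these null sets for the countably many pairs $(m,V)$.

Now take any problem satisfying (A1)–(A3), any $\mathbf w^*$ and any $\varepsilon>0$. Let $T,M$ be given by Theorem 1, and let $m\ge\max\{T,M\}$. Then $\eta=m^{-2}$ and $A=m^3$ satisfy (5), and $T/\eta\le m^3$. The seed interval of Theorem 1 contains a rational interval $V$. For every remaining seed, some run with $m_k=m$ begins in $V$, and this run passes within $\varepsilon$ of $\mathbf w^*$. □

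## Examples

The following examples show that the results depend on the structure of the network and on the assumptions.

**Example 1** Let $E(\mathbf w)=E_1(\mathbf I\cdot\mathbf w)+E_2(\mathbf w^\perp)$, where $\mathbf w^\perp$ is the component of $\mathbf w$ orthogonal to $\mathbf I$. Under (3), $\mathbf w^\perp$ follows the plain gradient method for $E_2$, whatever the signal. Every trap of that method survives. So Theorem 1 has no counterpart for general analytic objectives.

**Example 2** Let $L=1$, and suppose that two hidden units start with the same pair $(a_k,\mathbf w_k)$. They receive the same gradient and the same injection, so they coincide forever under (3) or (4). Hence, given (A1) and (A2), the conclusion of Theorem 1 holds for one hidden layer if and only if the initial hidden units are distinct.

**Example 3** Let $L=1$, and let the training set be invariant under the exchange of the first two input components, as in the XOR problem. The corresponding exchange of weights preserves both $E$ and $\mathbf I$. So (3) never leaves the subspace on which every $\mathbf w_k$ has equal first and second components, although this subspace contains points with distinct hidden units. Exchanged inputs have equal sums $c_j$, so this symmetry is ruled out by (A2).

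## Conclusion

CIBGM perturbs a network along a single fixed direction. We have shown that, under (A1)–(A3) and with a recentered signal, this does not limit the weights that batch or online training can approach. Suitable parameters and seeds lead arbitrarily close to any weight vector, and they give strong convergence to a global minimizer whenever one exists. For $\alpha=4$, repeated runs from the same initial weights approach the infimum of the error for almost every seed.

It remains open how many iterations are needed and how large the set of successful seeds is. The proofs also do not cover inputs whose coordinate sums all have one sign, networks without an output threshold or with several outputs, or the signal without the offset.

## References

Absil PA, Mahony R, Andrews B (2005) Convergence of the iterates of descent methods for analytic cost functions. SIAM J Optim 16:531–547

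Agrachev AA, Sarychev AV (2005) Navier–Stokes equations: controllability by means of low modes forcing. J Math Fluid Mech 7:108–152

Agrachev AA, Sarychev AV (2022) Control on the manifolds of mappings with a view to the deep learning. J Dyn Control Syst 28:989–1008

Ahmed SU, Shahjahan M, Murase K (2011) Injecting chaos in feedforward neural networks. Neural Process Lett 34:87–100

Ax J (1971) On Schanuel's conjectures. Ann Math 93:252–268

Bony JM (1969) Principe du maximum, inégalité de Harnack et unicité du problème de Cauchy pour les opérateurs elliptiques dégénérés. Ann Inst Fourier 19(1):277–304

Fefferman C (1994) Reconstructing a neural net from its output. Rev Mat Iberoam 10:507–555

Fukumizu K, Amari S (2000) Local minima and plateaus in hierarchical structures of multilayer perceptrons. Neural Netw 13:317–327

Gelfand SB, Mitter SK (1991) Recursive stochastic algorithms for global optimization in $\mathbb R^d$. SIAM J Control Optim 29:999–1018

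Hayes S, Grebogi C, Ott E (1993) Communicating with chaos. Phys Rev Lett 70:3031–3034

Jurdjevic V, Kupka I (1985) Polynomial control systems. Math Ann 272:361–368

Li X, Milzarek A, Qiu J (2023) Convergence of random reshuffling under the Kurdyka–Łojasiewicz inequality. SIAM J Optim 33:1092–1120

Lim SH, Wan Y, Şimşekli U (2022) Chaotic regularization and heavy-tailed limits for deterministic gradient descent. Adv Neural Inf Process Syst 35. arXiv:2205.11361

Łojasiewicz S (1963) Une propriété topologique des sous-ensembles analytiques réels. In: Les équations aux dérivées partielles. CNRS, Paris, pp 87–89

Marcotte S, Gribonval R, Peyré G (2023) Abide by the law and follow the flow: conservation laws for gradient flows. Adv Neural Inf Process Syst 36

Safran I, Yehudai G, Shamir O (2021) The effects of mild over-parameterization on the optimization landscape of shallow ReLU neural networks. In: Conference on Learning Theory. arXiv:2006.01005

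Sato Y, Tsutsui D, Fujiwara A (2022) Noise-induced degeneration in online learning. Physica D 430:133095. arXiv:2008.10498

Sontag ED, Sussmann HJ (1997) Complete controllability of continuous-time recurrent neural networks. Syst Control Lett 30:177–183

Sum JP, Leung CS, Ho KI (2012) Convergence analyses on on-line weight noise injection-based training algorithms for MLPs. IEEE Trans Neural Netw Learn Syst 23(11):1827–1840

Zhang H, Zhang Y, Xu D, Liu X (2015) Deterministic convergence of chaos injection-based gradient method for training feedforward neural networks. Cogn Neurodyn 9:331–340
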